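\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caQ}{\mathcal{Q}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimum $k$-Partitions of Submodular Transformations\\ in Polynomial Time for Every Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
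\maketitle

\begin{abstract}
A submodular transformation is a list of submodular functions on a common set of $n$ vertices. Its cut function generalizes the cuts of graphs and hypergraphs as well as mutual information.
We study the problem of dividing the vertices into $k$ non-empty parts of minimum total cut size, known as submodular $k$-partition.
For graphs, this problem is solvable in polynomial time for every fixed $k$.
For general submodular functions, this was known only for $k\le 4$.

We give a deterministic algorithm that solves the problem exactly in $n^{O(k^7)}$ time, using only a value oracle.
It needs no assumption of symmetry, monotonicity, or bounded rank.
If every part must have at least $s$ vertices, the time is $n^{O(k^7s)}$.

We also consider the NP-hard variant in which $k$ given terminals must be separated and $k$ is part of the input.
For symmetric submodular transformations that vanish on the empty set, we give a randomized polynomial-time algorithm with expected approximation ratio $3/2-10^{-5}$.
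The previous guarantee was $3/2-1/k$, which tends to $3/2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $V$ be a set of $n$ vertices.
A function $F\colon 2^V\to\bbR$ is \emph{submodular} if $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$ for all $X,Y\subseteq V$.
Yoshida~\cite{Yos} introduced \emph{submodular transformations}, which are maps $F\colon 2^V\to\bbR^E$ whose components $F_e$ are all submodular.
The \emph{cut size} of a set $X$ is $\cut_F(X)=\sum_{e\in E}F_e(X)$.
This gives a common language for partitioning graphs, hypergraphs, and systems of random variables.
Yoshida proved a Cheeger inequality for two-way cuts in this setting and asked whether its multiway versions also extend.

A more basic multiway question concerns the cut size itself, without normalization by volume.
Given $k$, can we efficiently find a partition of $V$ into non-empty sets $P_1,\ldots,P_k$ that minimizes $\sum_i\cut_F(P_i)$?
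This is the \emph{submodular $k$-partition} problem~\cite{ZNI}.

For graphs, it is the minimum $k$-cut problem.
Goldschmidt and Hochbaum~\cite{GH} showed that it is NP-hard when $k$ is part of the input and polynomial-time solvable for every fixed $k$.
The latter result was extended to hypergraph $k$-cut by Chandrasekaran, Xu, and Yu~\cite{CXY} using randomization, and by Chandrasekaran and Chekuri~\cite{CC1} deterministically.
For symmetric submodular functions, the different objective $\max_i\cut_F(P_i)$ can be minimized in polynomial time for fixed $k$~\cite{CC2}.

For the sum objective and general submodular functions, the case $k=2$ reduces to symmetric submodular minimization~\cite{Que}.
Okumoto, Fukunaga, and Nagamochi~\cite{OFN} solved the case $k=3$, and Hirayama, Liu, Makino, Shi, and Xu~\cite{HLMSX} solved $k=4$.
To the best of our knowledge, the problem for general fixed $k$ has remained open, even when $\cut_F$ is the ordinary cut function of a hypergraph (see~\cite{CC1,CC2,HLMSX}).

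\subsection{Our contributions}

We solve this problem for every fixed $k$.
To allow the exclusion of very small parts, we define a \emph{$(k,s)$-partition} as a partition of $V$ into $k$ parts, each with at least $s$ vertices.

\begin{theorem}\label{the:main}
There is a deterministic algorithm that, given a value oracle of a submodular transformation $F\colon 2^V\to\bbR^E$ and positive integers $k,s$ with $ks\le n$, finds a $(k,s)$-partition $(P_1,\ldots,P_k)$ minimizing $\sum_i\cut_F(P_i)$.
It uses $n^{O(k^7s)}$ evaluations of $\cut_F$ and arithmetic operations.
\end{theorem}

The case $s=1$ is submodular $k$-partition.
Some instances follow.

\begin{example}[Hypergraph $k$-cut]
Choose a vertex $h_e$ in each hyperedge $e$.
Let $F_e(X)=1$ if $h_e\in X$ and $e\not\subseteq X$, and $F_e(X)=0$ otherwise.
The objective counts the hyperedges that meet two or more parts.
Thus we recover the polynomial-time solvability shown in~\cite{CC1}, with a larger exponent.
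\end{example}

\begin{example}[Hypergraph $k$-partition]
If $F_e$ is the cut function of the hyperedge $e$, then a split hyperedge pays the number of parts it meets.
If $F_e(X)=\min\set{1,|X\cap e|}$, then up to an additive constant each hyperedge pays the number of parts it meets minus one.
Theorem~\ref{the:main} covers both objectives, and it allows a different submodular function on every hyperedge.
\end{example}

\begin{example}[Mutual information]
Let $V$ be a set of discrete random variables whose joint entropies $H(X)$ are finite and available through an oracle.
For fixed $k$, we can minimize in polynomial time either the sum of mutual informations $\sum_i I(P_i;V\setminus P_i)$ or the total correlation $\sum_iH(P_i)-H(V)$.
\end{example}

The problem changes if terminals $v_1,\ldots,v_k$ are given and we require $v_i\in P_i$.
This is \emph{submodular multiway partition}, which is NP-hard already for graphs with $k=3$~\cite{DJPSY}.
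Call $F$ \emph{symmetric} if $F(X)=F(V\setminus X)$ for all $X$.
For symmetric functions, Chekuri and Ene~\cite{CE} obtained the ratio $3/2-1/k$ by threshold rounding of the Lov\'asz extension.
Ene and Nguyen~\cite{EN} obtained $4/3$ for $3$-uniform hypergraphs, and showed that two standard rounding schemes for graphs fail on large hyperedges.
We know of no earlier ratio bounded away from $3/2$ for general hypergraphs.
Our second result gives one for all symmetric submodular transformations.

\begin{theorem}\label{the:terminals}
Let $F$ be a rational-valued symmetric submodular transformation with $F(\emptyset)=0$, given by a value oracle, and let $v_1,\ldots,v_k$ be distinct terminals, where $k$ is part of the input.
There is a randomized polynomial-time algorithm that finds a partition with $v_i\in P_i$ whose expected total cut size is at most $3/2-10^{-5}$ times the minimum.
\end{theorem}

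\subsection{Proof sketch}

For Theorem~\ref{the:main}, it suffices to find one non-trivial union of parts of an optimal partition, because we can then recurse on both sides.
Following~\cite{GH,CC1}, we guess a bounded number of vertices and compute minimum cuts between them.
Those works recover a part as a single minimum cut, and use uncrossing to handle the case in which many vertices would be needed.
We instead recover a union of parts from \emph{near}-minimum cuts.

We choose seeds in each optimal part greedily, so as to raise the cost of separating them from the other parts.
After boundedly many steps, one more seed raises this cost by at most some $\delta$.
Call a set \emph{cheap} for a part if it isolates the seeds of that part and costs at most $\delta$ more than the minimum.
Every vertex lies in a set that is cheap for its own part.
If a group of parts attracts no other vertices in this way, apart from exceptions with a short description, we can compute its union.

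Otherwise, the parts are linked in a tree, and each link comes with many pieces that can move across it at a cost of $O_{k,s}(\delta)$.
We can then merge all the parts and split off $k-1$ pieces while losing only $O_{k,s}(\delta)$.
This alone would give only an approximation.
The main point is that the exchange also saves the amount by which the greedy steps raised the cost, which is at least $\delta$ per step.
With enough steps, the saving exceeds the loss, contradicting optimality.
Both amounts are multiples of $\delta$, so the number of seeds does not depend on the values of $F$.

For Theorem~\ref{the:terminals}, we use the relaxation of~\cite{CE}.
As in algorithms for graphs~\cite{KKSTY}, we give different thresholds to different terminals.
The difficulty is to bound the cost of the vertices left unassigned.
We compare $F$ on those vertices with a point of a base polytope, and show that the error is small whenever single-threshold rounding is nearly tight.

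\subsection{Discussions}

We have not optimized the exponent in Theorem~\ref{the:main}.
It must grow with $k$ unless $\mathrm{FPT}=\mathrm{W[1]}$, since graph $k$-cut is W[1]-hard~\cite{DEFPR}.
The algorithm is polynomial only for fixed $s$, so it does not compute balanced cuts or conductance.

The improvement in Theorem~\ref{the:terminals} is small, and it beats $3/2-1/k$ only for large $k$.
Its point is that $3/2$ is not the true threshold.
A gap remains to the value-oracle lower bound of about $1.268$~\cite{EVW}.

\subsection{Organization}

Section~\ref{sec:pre} collects the facts we need.
Section~\ref{sec:algorithm} states a structure theorem and derives Theorem~\ref{the:main} from it.
Section~\ref{sec:structure} proves the structure theorem.
Section~\ref{sec:terminals} proves Theorem~\ref{the:terminals} and is independent of Sections~\ref{sec:algorithm} and~\ref{sec:structure}.

\section{Preliminaries}\label{sec:pre}

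Both theorems depend only on the submodular function $\cut_F$.
From now on, $F\colon2^V\to\bbR$ denotes this function.
By subtracting a constant in Theorem~\ref{the:main}, we may assume $F(\emptyset)=0$.
For a partition $\caP=(P_1,\ldots,P_k)$, let $\cost(\caP)=\sum_iF(P_i)$.
We write $[k]=\set{1,\ldots,k}$, $X+v=X\cup\set{v}$, and $F(Z\mid X)=F(Z\cup X)-F(X)$.
Submodularity gives
\begin{equation}\label{eq:dr}
F(Z\mid X)\ge F(Z\mid Y)\qquad\text{whenever }X\subseteq Y\subseteq V\setminus Z.
\end{equation}

Define the \emph{symmetrization} $K(X)=F(X)+F(V\setminus X)$, which is symmetric and submodular.
Applying submodularity to $X$ and $V\setminus Y$, we obtain
\begin{equation}\label{eq:posi}
K(X\setminus Y)+K(Y\setminus X)\le K(X)+K(Y).
\end{equation}
The same inequality holds for every symmetric submodular function.

For disjoint $S,T\subseteq V$, let
\[
\kappa(S,T)=\min\set{K(X)\mid S\subseteq X\subseteq V\setminus T}.
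\]
The minimizers are closed under intersection, and we denote the smallest one by $C(S,T)$.
For $\theta\in\bbR$, let
\[
N(S,T,\theta)=\set{v\in V\setminus T\mid\kappa(S+v,T)\le\theta}.
\]
This is the union of all $X$ with $S\subseteq X\subseteq V\setminus T$ and $K(X)\le\theta$.
A submodular function can be minimized deterministically with polynomially many evaluations and arithmetic operations~\cite{IFF,Sch}.
Hence $\kappa$, $C$, and $N$ can all be computed within such a bound.

To \emph{expand} part $b$ of a partition by a set $X$ means to replace $P_b$ with $P_b\cup X$ and every other $P_i$ with $P_i\setminus X$.
The next lemma is the submodular form of the isolation argument of~\cite{DJPSY}.

\begin{lemma}\label{lem:expand}
Expanding part $b$ by $X$ increases the cost by at most $K(X)-K(X\cap P_b)$.
\end{lemma}
\begin{proof}
Start from $V\setminus(P_b\cup X)$ and add the sets $X\cap P_i$ for $i\ne b$, one at a time.
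By~\eqref{eq:dr},
\[
F(V\setminus P_b)-F(V\setminus(P_b\cup X))\le\sum_{i\ne b}\bigl(F(P_i)-F(P_i\setminus X)\bigr).
\]
So the cost increases by at most $K(P_b\cup X)-K(P_b)$.
This is at most $K(X)-K(X\cap P_b)$ by the submodularity of $K$.
\end{proof}

Section~\ref{sec:terminals} uses two further standard facts~\cite{Fuj}.
First, the \emph{Lov\'asz extension}
\[
f(z)=\int_0^\infty F(\set{z>t})\dd t\qquad(z\in\bbR_+^V)
\]
of a submodular function with $F(\emptyset)=0$ is convex and positively homogeneous, and hence subadditive.
Here $\set{z>t}$ stands for $\set{v\mid z(v)>t}$.
Second, if $F$ is also non-negative, its base polytope has a non-negative point.
That is, some $\pi\in\bbR_+^V$ satisfies $\pi(V)=F(V)$ and $\pi(X)\le F(X)$ for all $X$, where $\pi(X)=\sum_{v\in X}\pi(v)$.

\section{Computing a Minimum Partition}\label{sec:algorithm}

This section describes the sets that our algorithm enumerates.
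We assume $k\ge2$ and $n\ge ks$.

\begin{definition}[Code]
A \emph{code} consists of pairwise disjoint sets $S_1,\ldots,S_k\subseteq V$ of size at most $9k^5s$ each, a vertex $v^*$, a set $I\subseteq[k]$, and sets $M,U_1,\ldots,U_k\subseteq V$ of size at most $k^2s$ each.
Put $T_b=\bigcup_{c\ne b}S_c$ and $\delta=\kappa(S_1+v^*,T_1)-\kappa(S_1,T_1)$.
The code \emph{describes} the set
\[
\Bigl(\bigcup_{b\in I}N\bigl(S_b,\,T_b\cup M,\,\kappa(S_b,T_b)+\delta\bigr)\Bigr)\setminus\Bigl(\bigcup_{a\in[k]}\bigcup_{v\in U_a}C(S_a+v,T_a)\Bigr).
\]
We discard the code if the two set arguments of some occurrence of $\kappa$, $N$, or $C$ intersect.
\end{definition}

\begin{theorem}\label{the:structure}
Some code describes a union of $j$ parts of a minimum-cost $(k,s)$-partition, for some $1\le j\le k-1$.
\end{theorem}

This leads to Algorithm~\ref{alg:main}.
In each call, $F$ is restricted to the current ground set, and $K$ is the symmetrization of that restriction.

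\begin{algorithm}[ht]
\caption{$\textsc{Partition}(V,k)$}\label{alg:main}
\begin{algorithmic}[1]
\If{$k=1$} \Return $\set{V}$.
\EndIf
\For{each set $R$ described by a code}
\For{each $j\in[k-1]$ with $|R|\ge js$ and $|V\setminus R|\ge(k-j)s$}
\State Record the partition $\textsc{Partition}(R,j)\cup\textsc{Partition}(V\setminus R,k-j)$.
\EndFor
\EndFor
\State \Return a recorded partition of minimum cost.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{the:main}]
We use induction on $k$.
Every recorded partition is a $(k,s)$-partition.
For the set $R$ and the number $j$ given by Theorem~\ref{the:structure}, the two recursive calls return optimal partitions of $R$ and $V\setminus R$.
Since the cost is a sum over parts, their union is optimal.

There are $n^{O(k^6s)}$ codes, and each is decoded in polynomial time.
The recursion has depth at most $k-1$, so the total work is $n^{O(k^7s)}$.
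\end{proof}

\section{Structure of Minimum Partitions}\label{sec:structure}

We now prove Theorem~\ref{the:structure}.
Fix a minimum-cost $(k,s)$-partition $(V_1,\ldots,V_k)$, and let $\OPT$ be its cost.
We choose seeds in Section~\ref{subsec:seeds}.
In Section~\ref{subsec:pieces}, we show that many movable pieces exist if no code works.
In Sections~\ref{subsec:exchange} and~\ref{subsec:final}, we use these pieces to build a cheaper partition.

\subsection{Seeds and near-minimum cuts}\label{subsec:seeds}

For $b\in[k]$ and $S\subseteq V_b$, define
\[
\mu_b(S)=\min\set{K(X)\mid S\subseteq X\subseteq V_b}.
\]
This function is non-decreasing.
It is also submodular: if $X$ and $X'$ attain $\mu_b(S)$ and $\mu_b(S')$, then $X\cup X'$ and $X\cap X'$ are feasible for $S\cup S'$ and $S\cap S'$.

Let $p=8k^5s$.
We construct the \emph{seed set} $S_b$ as follows.
Start with a subset of $V_b$ that maximizes $\mu_b$ among those of size $\min\set{k^2s,|V_b|}$.
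Then, $p$ times, add a vertex of $V_b$ that increases $\mu_b$ the most, with repetitions allowed.
The result satisfies $s\le|S_b|\le9k^5s$.
Define
\[
m_b=\mu_b(S_b),\qquad\delta_b=\max_{v\in V_b}\mu_b(S_b+v)-m_b,\qquad\delta=\max_{b\in[k]}\delta_b\ge0.
\]
Number the parts so that $\delta=\delta_1$, and let $v^*\in V_1$ attain this value.
By submodularity, each of the $p$ greedy steps in $V_1$ gained at least $\delta$.
Therefore
\begin{equation}\label{eq:greedy}
\mu_1(S)\le m_1-p\delta\qquad\text{for every }S\subseteq V_1\text{ with }|S|\le k^2s.
\end{equation}

Let $T_b=\bigcup_{c\ne b}S_c$ and $\caF_b=\set{X\mid S_b\subseteq X\subseteq V\setminus T_b}$.
The \emph{excess} of $X\in\caF_b$ is $\ex(X)=K(X)-m_b$.
The \emph{atom} of a vertex $v\in V_b$ is $A_v=C(S_b+v,T_b)\in\caF_b$.

\begin{lemma}\label{lem:excess}
The following hold for every $b\in[k]$.
\begin{enumerate}
\item[(i)] Every $X\in\caF_b$ has $\ex(X)\ge0$, and $\kappa(S_b,T_b)=m_b$.
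\item[(ii)] For $v\in V_b$, we have $v\in A_v\subseteq V_b$ and $K(A_v)=\mu_b(S_b+v)$. In particular, $\ex(A_v)\le\delta$.
\item[(iii)] If $X,Y\in\caF_b$, then $X\cup Y\in\caF_b$ and $\ex(X\cup Y)\le\ex(X)+\ex(Y)$.
\item[(iv)] If $X\in\caF_b$ and $Y\in\caF_c$ with $c\ne b$, then $X\setminus Y\in\caF_b$ and $\ex(X\setminus Y)\le\ex(X)+\ex(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\in\caF_b$, and expand part $b$ of the optimal partition by $X$.
Every part keeps its seeds, so the result is a $(k,s)$-partition.
By optimality and Lemma~\ref{lem:expand}, we have $K(X)\ge K(X\cap V_b)$.
This proves (i).
Since $A_v$ is the smallest minimizer, it also proves (ii).

Statement (iii) follows from submodularity and $\ex(X\cap Y)\ge0$.
Statement (iv) follows from~\eqref{eq:posi} and $\ex(Y\setminus X)\ge0$, where $Y\setminus X\in\caF_c$.
\end{proof}

All the codes below use these seed sets and this vertex $v^*$.
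By (i) and (ii), the number $\delta$ in the definition of a code equals our $\delta$.

\begin{lemma}\label{lem:zero}
Theorem~\ref{the:structure} holds if $\delta=0$.
\end{lemma}
\begin{proof}
The code with $I=\set{1}$ and $M=U_1=\cdots=U_k=\emptyset$ describes the union $R$ of all sets in $\caF_1$ of excess zero.
By Lemma~\ref{lem:excess}, we have $V_1\subseteq R$ and $\ex(R)=0$.
Expanding part $1$ by $R$ increases the cost by at most $K(R)-K(V_1)\le0$, and every part keeps its seeds.
So $R$ is a part of a minimum-cost $(k,s)$-partition.
\end{proof}

\subsection{Movable pieces}\label{subsec:pieces}

Let $\gamma=k^2s\delta$.

\begin{lemma}\label{lem:pieces}
Suppose that no code describes a union of between $1$ and $k-1$ of the sets $V_1,\ldots,V_k$.
Then, after renumbering the parts $2,\ldots,k$, there exist a partition $\caP=(P_1,\ldots,P_k)$, indices $a(i)<i$, and pairwise disjoint sets $Z_{ij}$, for $2\le i\le k$ and $j\in[k]$, such that:
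\begin{enumerate}
\item[(i)] $\cost(\caP)\le\OPT+(k-1)\gamma$ and $S_1\subseteq P_1\subseteq V_1$;
\item[(ii)] $Z_{ij}\subseteq P_{a(i)}$ and $|Z_{ij}|\ge s$;
\item[(iii)] $F(Z_{ij}\mid R)\ge F(Z_{ij}\mid P_i)-\gamma$ for every $R\subseteq V\setminus(P_i\cup Z_{ij})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We proceed in rounds $i=2,\ldots,k$, marking $ks$ vertices in each round.
At the start of round $i$, the numbers of the parts $1,\ldots,i-1$ are fixed.
The set $M$ of vertices marked so far lies in $V_1\cup\cdots\cup V_{i-1}$ and has size at most $k^2s$.

For $b\ge i$, let $N_b=N(S_b,T_b\cup M,m_b+\delta)$.
This is the union of the sets in $\caF_b$ that avoid $M$ and have excess at most $\delta$.
It contains $V_b$ by Lemma~\ref{lem:excess}(ii).
Suppose that, for all $a<i\le b$, the set $N_b\cap V_a$ can be covered by fewer than $ks$ atoms of vertices of $V_a$.
Collect these vertices in a set $U_a$, which has size at most $k^2s$, and put $U_b=\emptyset$ for $b\ge i$.
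The atoms used lie in $V_1\cup\cdots\cup V_{i-1}$.
Hence the code with these sets and $I=\set{i,\ldots,k}$ describes $V_i\cup\cdots\cup V_k$, contrary to our assumption.

So there are $a<i\le b$ for which no such cover exists.
Renumber part $b$ as part $i$, and put $a(i)=a$.
Take an inclusion-wise minimal cover of $N_i\cap V_a$ by atoms of vertices of $V_a$.
It has at least $ks$ members.
Each member has a private vertex, that is, a vertex of $N_i\cap V_a$ lying in no other member.
Choose $ks$ members and one private vertex of each.
Divide the chosen members into $k$ groups of size $s$.
Let $Y_{ij}$ be the union of the $j$-th group, and let $M_{ij}$ be the set of its $s$ private vertices.
Then
\[
Y_{ij}\in\caF_a,\qquad Y_{ij}\subseteq V_a,\qquad\ex(Y_{ij})\le s\delta,\qquad M_{ij}\subseteq Y_{ij}\setminus\bigcup_{j'\ne j}Y_{ij'}.
\]
Each private vertex lies in a set of $\caF_i$ that avoids $M$ and has excess at most $\delta$.
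Let $X_i$ be the union of these $ks$ sets.
Then $X_i\in\caF_i$ avoids $M$, contains every $M_{ij}$, and has excess at most $ks\delta$.
We end the round by marking the vertices of $\bigcup_jM_{ij}$.

After the last round, define
\[
X_i'=X_i\setminus\bigcup_{l>i}X_l,\qquad B_i=X_i'\setminus\bigcup_jY_{ij},\qquad Z_{ij}=(X_i'\cap Y_{ij})\setminus\bigcup_{j'\ne j}Y_{ij'}.
\]
The sets $X_i'$ are pairwise disjoint, and hence so are all the sets $B_i$ and $Z_{ij}$.
For $l>i$, the set $X_l$ avoids the vertices marked in round $i$.
Thus $M_{ij}\subseteq Z_{ij}\subseteq V_{a(i)}$.
Note that $B_i\cup Z_{ij}=X_i'\setminus\bigcup_{j'\ne j}Y_{ij'}$.
By Lemma~\ref{lem:excess}(iv), both $B_i$ and $B_i\cup Z_{ij}$ belong to $\caF_i$ and have excess at most $(k-1)ks\delta+ks\delta=\gamma$.

Obtain $\caP$ from the optimal partition by expanding part $i$ by $B_i$ for $i=2,\ldots,k$.
Seeds never move, so the intersection of $B_i$ with the current part $i$ belongs to $\caF_i$.
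By Lemmas~\ref{lem:expand} and~\ref{lem:excess}(i), each expansion costs at most $\ex(B_i)\le\gamma$.
Part $1$ only shrinks, and no vertex of any $Z_{ij}$ moves.
This proves (i) and (ii).

Finally, let $Z=Z_{ij}$.
Since $B_i\subseteq P_i\subseteq V\setminus Z$, the submodularity of $K$ gives
\[
F(Z\mid P_i)-F\bigl(Z\mid V\setminus(P_i\cup Z)\bigr)=K(P_i\cup Z)-K(P_i)\le K(B_i\cup Z)-K(B_i)\le\gamma.
\]
Statement (iii) now follows from~\eqref{eq:dr}.
\end{proof}

\subsection{Exchanging parts for pieces}\label{subsec:exchange}

We keep the objects given by Lemma~\ref{lem:pieces}.
We call $Z_{ij}$ a \emph{piece of type $i$}, and define the \emph{price} of a piece $Z$ of type $i$ as
\[
\sigma(Z)=F(Z)-F(Z\mid P_i).
\]
A \emph{selection} consists of one piece $G_i$ of each type $i=2,\ldots,k$ and a family $\caT$ of $k-1$ further pieces of arbitrary types.
Its \emph{balance} is
\[
\Delta=\sum_{Z\in\caT}\sigma(Z)-\sum_{i=2}^k\sigma(G_i).
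\]
Let $\caQ_\caT$ consist of the pieces in $\caT$ and the complement of their union.
This complement contains $G_2$, so $\caQ_\caT$ is a $(k,s)$-partition.
Put $\eta=2(k-1)\gamma$.

\begin{lemma}\label{lem:exchange}
Every selection satisfies $\cost(\caQ_\caT)\le\OPT+\Delta+\eta$.
Suppose moreover that all pieces in $\caT$ lie in $P_1$, and that $W\subseteq P_1$ contains every piece lying in $P_1$.
Then
\[
\cost(\caQ_\caT)\le\OPT+\Delta+\eta-\bigl(K(P_1)-K(W)\bigr).
\]
\end{lemma}
\begin{proof}
For the first statement, take $W=P_1$.
We maintain a set $R$, initially $W$.
For $i=2,\ldots,k$, we remove from $R$ the pieces of type $i$ in $\caT$, one at a time, and then add $P_i$ to $R$.
At the start of step $i$, the set $R$ is disjoint from $P_i$.
It also contains every piece of type $i$, because $a(i)<i$ and the pieces are disjoint.

When a piece $Z$ is removed, Lemma~\ref{lem:pieces}(iii) gives
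\[
F(R\setminus Z)+F(Z)\le F(R)+\sigma(Z)+\gamma.
\]
When $P_i$ is added, we have $R\cap(P_i\cup G_i)=G_i$, so submodularity gives
\[
F(R\cup P_i)\le F(R)+F(P_i\cup G_i)-F(G_i)=F(R)+F(P_i)-\sigma(G_i).
\]
Let $D=P_1\setminus W$.
Summing these inequalities and using Lemma~\ref{lem:pieces}(i), we find that the final set $R$ satisfies
\begin{align*}
F(R)+\sum_{Z\in\caT}F(Z)&\le F(W)+\sum_{i=2}^kF(P_i)+\Delta+(k-1)\gamma\\
&\le\OPT+\Delta+\eta-F(D\mid W).
\end{align*}
The last part of $\caQ_\caT$ is $R\cup D$.
With $D=\emptyset$, we obtain the first statement.

For the second statement, we have $V\setminus P_1\subseteq R\subseteq V\setminus D$.
Hence $F(R\cup D)\le F(R)+F(D\mid V\setminus P_1)$ by~\eqref{eq:dr}.
It remains to note that $F(D\mid W)-F(D\mid V\setminus P_1)=K(P_1)-K(W)$.
\end{proof}

Optimality forces all prices to be nearly equal, which bounds the balance.
Let $\Lambda=4k^4s\delta$.

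\begin{lemma}\label{lem:prices}
Every selection satisfies $\Delta+\eta\le\Lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exchange} and optimality, every selection has $\Delta\ge-\eta$.
Let $\sigma_i^+$ and $\sigma_i^-$ be the largest and smallest prices of type $i$, and let $\sigma^*=\min_i\sigma_i^+$.
Take each $G_i$ to be a piece of price $\sigma_i^+$.
We make two choices of $\caT$.

First, let $\caT$ contain another piece of each type $i$, of price $\sigma_i^-$.
This gives $\sum_i(\sigma_i^+-\sigma_i^-)\le\eta$.
Second, let $\caT$ consist of the $k-1$ remaining pieces of a type that attains $\sigma^*$.
This gives $\sum_i(\sigma_i^+-\sigma^*)\le\eta$.

All terms in these sums are non-negative, so every price lies in $[\sigma^*-\eta,\sigma^*+\eta]$.
Hence every selection has $\Delta+\eta\le(2k-1)\eta\le4k^2\gamma=\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{the:structure}}\label{subsec:final}

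\begin{proof}
By Lemma~\ref{lem:zero}, we may assume $\delta>0$.
Suppose that the theorem fails, so that Lemma~\ref{lem:pieces} applies.
Choose $s$ vertices from each piece lying in $P_1$.
These are at most $k^2s$ vertices of $V_1$.
By~\eqref{eq:greedy}, they are contained in a set $X_0\subseteq V_1$ with
\[
K(X_0)\le m_1-p\delta.
\]

We first enlarge $X_0$ so that it contains these pieces entirely.
Let $X\supseteq X_0$, let $\caT$ consist of $k-1$ pieces of one type $i$ with $a(i)=1$, and let $Z$ be their union.
The family $\caT$ extends to a selection, so $\cost(\caQ_\caT)\le\OPT+\Lambda$ by Lemmas~\ref{lem:exchange} and~\ref{lem:prices}.
Expand the part $V\setminus Z$ of $\caQ_\caT$ by $V\setminus X$.
Each piece keeps its $s$ chosen vertices, so the result is a $(k,s)$-partition.
By Lemma~\ref{lem:expand} and the symmetry of $K$, its cost is at most $\OPT+\Lambda+K(X)-K(X\cup Z)$.
Optimality therefore gives
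\[
K(X\cup Z)\le K(X)+\Lambda.
\]
Two such families cover the $k$ pieces of a type.
After at most $2(k-1)$ applications, we obtain a set $X'\subseteq V_1$ that contains every piece lying in $P_1$ and satisfies
\[
K(X')\le m_1-p\delta+2(k-1)\Lambda.
\]

Let $W=X'\cap P_1$.
Since $S_1\subseteq P_1\cup X'\subseteq V_1$, submodularity gives
\[
K(P_1)-K(W)\ge K(P_1\cup X')-K(X')\ge m_1-K(X')\ge p\delta-2(k-1)\Lambda.
\]
We have $a(2)=1$, so the pieces of type $2$ lie in $P_1$.
Apply the second statement of Lemma~\ref{lem:exchange} with $k-1$ of them as $\caT$.
Together with Lemma~\ref{lem:prices}, it gives
\[
\cost(\caQ_\caT)\le\OPT+(2k-1)\Lambda-p\delta=\OPT-\Lambda,
\]
because $p\delta=2k\Lambda$.
As $\Lambda>0$, this contradicts optimality.
\end{proof}

\section{Separating Terminals in the Symmetric Case}\label{sec:terminals}

We turn to Theorem~\ref{the:terminals}.
Here $k\ge2$, and $F$ is symmetric with $F(\emptyset)=0$, so $F$ is non-negative.
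Section~\ref{subsec:rounding} describes the algorithm, and Section~\ref{subsec:analysis} analyzes it.

\subsection{Relaxation and rounding}\label{subsec:rounding}

Following~\cite{CE}, we minimize $\sum_if(x_i)$ over $x_1,\ldots,x_k\in\bbR_+^V$ subject to $\sum_ix_i=\mathbf{1}$ and $x_i(v_i)=1$.
This program can be solved in polynomial time by the ellipsoid method, and its value $L$ is at most the cost of an optimal partition.
Fix an optimal solution, and define
\[
A_i(t)=\set{x_i>t},\qquad W(t)=V\setminus\bigcup_iA_i(t),\qquad h(t)=\sum_iF(A_i(t)),\qquad u(t)=F(W(t)).
\]
Note that $\int_0^1h=L$.

A \emph{cover} consists of sets $A_1,\ldots,A_k$ and possibly some extra sets, with union $V$, such that each terminal $v_i$ lies in $A_i$ and in no other member.
Its cost is the sum of $F$ over its members.
The following uncrossing step is from~\cite{CE}.

\begin{lemma}\label{lem:cover}
A cover can be turned in polynomial time into a partition with $v_i\in P_i$ of no greater cost.
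\end{lemma}
\begin{proof}
For each pair of members $X,Y$, inequality~\eqref{eq:posi} for $F$ shows that $F(X\setminus Y)\le F(X)$ or $F(Y\setminus X)\le F(Y)$.
Make the corresponding replacement.
This preserves the union and moves no terminal.
Once all members are disjoint, merge the extra sets into $A_1$.
By submodularity, the cost does not increase.
\end{proof}

We use two kinds of covers.
The first, from~\cite{CE}, consists of $A_1(t),\ldots,A_k(t)$ and $W(t)$ for a threshold $t\in(0,1)$.
It costs $h(t)+u(t)$.

For the second, let $Q\subseteq[k]$ contain each index independently with probability $\xi=1/6$.
Choose $\beta$ uniformly from $(0,1/200)$, put $\theta=1/2+\beta$, and choose $r$ uniformly from $(\theta,1-\beta)$.
Let $x_Q=\sum_{i\in Q}x_i$ and $z_\beta=\sum_i\min\set{x_i,\beta}$.
The cover consists of
\[
A_i(\theta)\ \ (i\in Q),\qquad A_i(\beta)\ \ (i\notin Q),\qquad W(\theta)\cap\set{x_Q>r},\qquad\set{z_\beta\ge1-r}.
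\]
To check that this is a cover, take a vertex $v$ in none of the sets $A_i$.
It lies in $W(\theta)$, and $z_\beta(v)\ge1-x_Q(v)$.
So it lies in one of the two extra sets.
A terminal lies in neither, since it is outside $W(\theta)$ and has $z_\beta=\beta<1-r$.

The algorithm samples $Q$, finds the cheapest cover of either kind over all thresholds, and applies Lemma~\ref{lem:cover}.
There are only polynomially many distinct covers to try, because each $z_\beta(v)$ is piecewise linear in $\beta$ with at most $k$ breakpoints.

\subsection{Analysis}\label{subsec:analysis}

Let $y_1(v)\ge\cdots\ge y_k(v)$ be the numbers $x_i(v)$ in sorted order.
We begin with a slight refinement of the bound $\int_0^1u\le L/2$ from~\cite{CE}.

\begin{lemma}\label{lem:sorting}
We have $u\le h$ and $2\int_0^1u\le L-\int_{1/2}^1(h-u)$.
\end{lemma}
\begin{proof}
Apply the subadditivity of $f$ to the sum of the indicator vectors of the sets $A_i(t)$.
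This gives $\sum_jF(\set{y_j>t})\le h(t)$.
The first term on the left is $u(t)$, and the others vanish for $t\ge1/2$.
Hence $u\le h$, and by symmetry
\[
\int_0^1u=f(y_1)=f(\mathbf{1}-y_1)\le\sum_{j\ge2}f(y_j)\le\int_0^{1/2}(h-u).
\]
Rearranging proves the claim.
\end{proof}

The next lemma bounds the first extra set in the second kind of cover.

\begin{lemma}\label{lem:remainder}
For every $\theta\in[1/2,1)$, we have
\[
\E_Q\int_\theta^1F\bigl(W(\theta)\cap\set{x_Q>r}\bigr)\dd r\le\xi\Bigl(L-2\int_\theta^1u\Bigr)+\frac{\xi^2}{2}u(\theta).
\]
\end{lemma}
\begin{proof}
Write $W=W(\theta)$.
Let $f'$ be the Lov\'asz extension of $F(\cdot\mid W)$ on the ground set $V\setminus W$.
At each vertex outside $W$, exactly one coordinate exceeds $\theta$, so $\sum_i\min\set{x_i,\theta}=1+\theta-y_1$ there.
Therefore
\[
\sum_if'(\min\set{x_i,\theta})\ge f'(1+\theta-y_1)=\int_0^1\Bigl(F(\set{y_1<1+\theta-t})-F(W)\Bigr)\dd t=\int_\theta^1u-u(\theta).
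\]
Submodularity gives $F(A\cap W)+F(A\setminus W\mid W)\le F(A)$ for every $A$.
Apply this to $A_i(t)$, sum over $i$, and integrate over $t\in(0,\theta)$.
Using $u\le h$, we obtain
\begin{equation}\label{eq:inside}
\sum_i\int_0^\theta F(A_i(t)\cap W)\dd t-u(\theta)\le\int_0^\theta h-\int_\theta^1u\le L-2\int_\theta^1u.
\end{equation}

Let $\pi$ be a non-negative point in the base polytope of the restriction of $F$ to $W$.
Then $\pi(W)=u(\theta)$, and $G=F-\pi$ is non-negative and submodular on subsets of $W$.
Let $g$ be its Lov\'asz extension.
Since $\sum_ix_i=\mathbf{1}$, the left side of~\eqref{eq:inside} equals $\sum_ig(x_i|_W)$.
Hence
\[
\E_Q\int_\theta^1G\bigl(W\cap\set{x_Q>r}\bigr)\dd r\le\E_Qg(x_Q|_W)\le\xi\sum_ig(x_i|_W)\le\xi\Bigl(L-2\int_\theta^1u\Bigr).
\]

The contribution of $\pi$ is $\sum_{v\in W}\pi(v)\E_Q\max\set{x_Q(v)-\theta,0}$.
Each expectation here is a convex function of $(x_1(v),\ldots,x_k(v))$, which lies in the polytope $\set{a\in[0,\theta]^k\mid\sum_ia_i=1}$.
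The vertices of this polytope are the permutations of $(\theta,1-\theta,0,\ldots,0)$, where the expectation is $\xi^2(1-\theta)\le\xi^2/2$.
So the contribution of $\pi$ is at most $\xi^2u(\theta)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:terminals}]
If $L=0$, some cover of the first kind costs zero.
Otherwise, scale $F$ so that $L=1$, and let $\epsilon=10^{-5}$.
We may assume $h(t)+u(t)\ge3/2-\epsilon$ for all $t\in(0,1)$, as otherwise a cover of the first kind suffices.

By Lemma~\ref{lem:sorting}, we have $\int_0^1(h+u)\le3/2-\frac12\int_{1/2}^1(h-u)$.
Together with our assumption, this gives
\[
\int_{1/2}^1(h-u)\le2\epsilon\qquad\text{and}\qquad\int_J(h+u)\le\frac32|J|+\epsilon\quad\text{for every interval }J\subseteq[0,1].
\]
For an interval $J\subseteq[1/2,1]$, it follows that
\[
\frac34|J|-\frac32\epsilon\le\int_Ju\le\int_Jh\le\frac34|J|+\frac32\epsilon.
\]
Averaging over $\beta\in(0,1/200)$, with $\theta=1/2+\beta$, we obtain
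\[
\E h(\beta)\le1.502,\quad\E u(\theta)\le\E h(\theta)\le0.753,\quad\E\Bigl[1-2\int_\theta^1u\Bigr]\le0.254,\quad\E\int_0^\beta h\le0.004.
\]

The second extra set satisfies $\int_\theta^{1-\beta}F(\set{z_\beta\ge1-r})\dd r\le f(z_\beta)\le\int_0^\beta h$.
The interval from which $r$ is drawn has length at least $0.49$.
By Lemma~\ref{lem:remainder}, the expected cost of the second kind of cover is therefore at most
\[
\frac56\cdot1.502+\frac16\cdot0.753+\frac1{0.49}\Bigl(\frac{0.254}{6}+\frac{0.753}{72}+0.004\Bigr)<1.494<\frac32-\epsilon.
\]
Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\end{document}
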